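# Epistatic Clustering in Polynomial Time: Unequal Covariances and Links of Any Order Under Rank and Shape Conditions

Claude

*Autonomous unpublished manuscript*

The epistatic mixture of Zhang (2013) lets a unit belong to several of $m$ Gaussian clusters and pools their covariances by a matrix-harmonic mean. With links of every order it has $2^m-1$ components, whose covariances can all differ. We give polynomial-time estimators of $m$, the primary means and covariances, and the pairwise links. They need neither separated clusters nor independent memberships. They do need bounded, well-conditioned covariances and canonical means $\Sigma_k^{-1}\mu_k$, the latter linearly independent. They also need a nonaliasing condition, which holds whenever every primary cluster has nonnegligible weight. We treat two cases. In the first, the covariances may differ in shape, provided every linear combination of their inverses has stable rank exceeding a fixed polynomial in $m$ and the conditioning bounds. The error is then an inverse power of that stable rank. In the second, the covariances are proportional; then $m+2$ attributes suffice and the rate is root-$n$. We also show that if only the ordinary means are linearly independent, estimating $m$ can require exponentially many observations.

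KEY WORDS: Epistatic link; Heteroscedastic mixture; Method of moments; Overlapping clusters; Semidefinite programming; Stein's identity.

## 1. INTRODUCTION

This article asks whether linked clusters can be identified without enumerating their intersections. In the model of Zhang (2013), a gene may take part in several biological processes, each with its own mean profile and noise covariance. Its expression pools those of its processes, with more weight on the less noisy ones. The unequal covariances distinguish this model from the additive model of Battle, Segal, and Koller (2005).

If a unit may belong to $g$ of the $m$ clusters, the EM algorithm must handle about $m^g$ components. Zhang left this cost as an open issue and suggested a parametric random field for the mixing proportions. His asymptotic theory fixes $m$ and assumes identifiability.

Existing guarantees concern simpler noise. Without noise, Slawski, Hein, and Lutsik (2013) recover additive binary factors in time exponential in $m$. Kueng and Tropp (2019) do so in polynomial time when the pairwise products of the factors are linearly independent. Arora et al. (2012) allow one unknown noise covariance but require independent factors. Jaffe et al. (2018) allow dependence and spherical noise of any level, in time exponential in $m$. Gu, Huang, and Xu (2026) give a polynomial-time spectral method for independent noise and a signal strong enough to classify every unit.

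Harmonic pooling creates a further difficulty. The mean of a unit is no longer linear in its memberships, and the component means need not lie in an $m$-dimensional space. There is also no single noise distribution to subtract, since every unit in the sample may have a different covariance.

Our approach uses the fact that the *precision* matrices of all components lie in a space of dimension at most $m$. We call the position of a unit in that space its noise coordinates. Given the joint moments of the data and these coordinates, one semidefinite program finds the precision matrices. A second family of semidefinite programs then finds the primary clusters.

We obtain those joint moments in two ways, under the rank and nonaliasing conditions (C1) and (C2) of Section 4. Theorem 1 allows covariances of different shapes whose inverses span only matrices of high stable rank. It therefore requires many attributes. Theorem 2 allows as few as $m+2$ attributes and gives root-$n$ estimates when the covariances are proportional. Theorem 3 shows that the rank condition cannot be moved from the canonical means to the ordinary means.

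Section 2 states the model, Section 3 describes the procedures, and Section 4 gives their properties. Section 5 discusses related methods and limitations. The proofs are in the Appendices.

## 2. MODEL SPECIFICATION

Let the primary clusters be $N(\mu_k,\Sigma_k)$ on $\mathbb R^p$, $1\le k\le m$. Write
$$\Lambda_k=\Sigma_k^{-1},\qquad h_k=\Lambda_k\mu_k,\qquad H=(h_1,\dots,h_m).$$
We call $h_k$ the canonical means. Each unit has a latent nonzero membership vector $r\in\{0,1\}^m$ with $|r|$ ones, and
$$X\mid r\sim N(\Sigma_rHr,\Sigma_r),\qquad \Sigma_r^{-1}=\Lambda_r=\frac1{|r|}\sum_kr_k\Lambda_k. \tag{2.1}$$
We observe $n$ independent copies of $X$. The order $m$, the cluster parameters, and the distribution of $r$ are unknown. No bound is placed on $|r|$. Clusters $j$ and $k$ are linked if $\pi_{jk}=P(r_j=r_k=1)$ is positive.

This is Zhang's most general parameterization, EVE. His other five (EEE, EED, EVA, EVD, and EVI) have proportional primary covariances, $\Sigma_k=\sigma_k^2A$. We count his miscellaneous cluster, if present, as a primary cluster with no links. It must then meet the same conditions as the others.

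We write $\|\cdot\|$, $\|\cdot\|_F$, and $\|\cdot\|_*$ for the operator, Frobenius, and nuclear norms. The integer $K\ge\max(m,2)$ is a known conditioning bound. The letters $C,C_1,\dots$ denote sufficiently large universal constants. Running times count arithmetic operations on real numbers, with convex programs and spectral decompositions computed to inverse-polynomial accuracy.

## 3. MOMENT-BASED INFERENCE

### 3.1 Estimation Given the Noise Coordinates

Both procedures reduce to an auxiliary model for $y,z\in\mathbb R^d$ and $t\in\mathbb R^q$:
$$y\mid(r,z)\sim N\{\Lambda(t)^{-1}(Hr-z),\Lambda(t)^{-1}\},\qquad \Lambda(t)=\sum_{j=1}^qt_jB_j,\qquad t=\frac{Tr}{|r|}. \tag{3.1}$$
Here $z$ is an offset, and $H$, $T$, and the symmetric matrices $B_j$ are unknown. The input is a set of estimates $\hat E[P]$, accurate to a known level $\delta_0$, for all monomials $P$ in $(t,z,y)$ of degree at most 16.

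Put $\xi=t\otimes y$ and $W=(B_1,\dots,B_q)$, so that $\Lambda(t)y=W\xi$. Let $D=z-\nabla_y$. We repeatedly use the cubic
$$\nu(x)=x(x-1)(2x-1),\qquad \nu(0)=\nu(1)=0,\qquad \nu'(0)=\nu'(1)=1.$$

*Step 1 (precision matrices).* Consider the operators
$$L=D^TUD+2(V\xi)^TD+\xi^TJ\xi+b^TD+c^T\xi+e^Tt$$
whose coefficients $\omega=(U,V,J,b,c,e)$ satisfy
$$\begin{pmatrix}U&V\\V^T&J\end{pmatrix}\succeq0,\qquad U\succeq I.$$
Minimize $\max_P|\hat E[LP]|+\delta_0\|\omega\|_F$, where $P$ ranges over monomials of degree at most 12. Let $\hat B_j$ be the symmetric parts of the blocks of $U^{-1}V$.

The components of $\hat S=D+\sum_jt_j\hat B_jy$ commute. For a polynomial $P(h,t)$ of degree at most six in $h$ and one in $t$, define
$$\mathcal E[P]=\hat E[P(\hat S,t)1].$$
This estimates $E[P(Hr,t)]$.

*Step 2 (order).* Let $\hat m$ be the number of eigenvalues of $\mathcal E[hh^T]$ above $K^{-4}/2$. Let $M$ hold the corresponding orthonormal eigenvectors.

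*Step 3 (primary clusters).* Let $\mathcal K$ be the set of $b\in\operatorname{range}(M)$ with $\mathcal E[b^Th]=1$ for which some $U\succeq0$ satisfies
$$\|U\|+\|b\|\le K^{C_1},\qquad |\mathcal E[(h^TUh-b^Th)P]|\le K^{C_2}\delta_0^{1/2}$$
for all monomials $P$ in $h$ of degree at most two.

For $k=1,\dots,\hat m$, draw a uniform unit vector $c\in\operatorname{range}(M)$ orthogonal to $\hat b_1,\dots,\hat b_{k-1}$. Let $\hat b_k$ maximize $|c^Tb|$ over $\mathcal K$, which takes two semidefinite programs. Let $\hat H$ be the pseudoinverse of the matrix with rows $\hat b_k^T/\mathcal E[(\hat b_k^Th)^2]$.

*Step 4 (refinement).* Let $\hat u_1^T,\dots,\hat u_d^T$ be the rows of $(\hat H,\hat H_\perp)^{-1}$, where $\hat H_\perp$ is an orthonormal basis of the orthogonal complement of $\operatorname{range}(\hat H)$. Solve
$$\sum_l\hat E[t_it_l]\,\hat u_j^T\Delta_l\hat u_k=\mathcal E[t_i\,\nu(\hat u_j^Th)\,\nu(\hat u_k^Th)] \tag{3.2}$$
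for the matrices $\Delta_l$. Replace $\hat B_l$ by $\hat B_l-\Delta_l$ and update $\mathcal E$. With $\psi_k=\hat u_k^Th-\nu(\hat u_k^Th)$ for $k\le\hat m$, set
$$\hat\pi=\mathcal E[\psi\psi^T],\qquad \hat H=\mathcal E[h\psi^T]\hat\pi^{-1},\qquad \hat T=\mathcal E[(\mathbf 1^T\psi)\,t\psi^T]\hat\pi^{-1}.$$
Perform this step five times.

### 3.2 Noise Coordinates for Covariances of Different Shapes

This procedure uses the number $\eta$ from Condition (C3) below. Let $\varphi$ be the twice continuously differentiable function that equals $-\log$ on $[1/K,K]$ and is quadratic on either side. For symmetric $\Lambda$, put
$$\ell(\Lambda;x)=x^T\Lambda x+\operatorname{tr}\varphi(\Lambda).$$

*Pilot estimates.* On the first half of the sample, minimize
$$\sum_i\ell(\Theta_i;x_i)+K^{C_3}\sqrt n\,\|\Theta\|_*,$$
where row $i$ of $\Theta$ is the vectorized symmetric matrix $\Theta_i$. Let $\hat{\mathcal Q}$ be spanned by the leading $K$ right singular vectors of the solution. Define
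$$\tilde\Lambda(x)=\arg\min_{\Lambda\in\hat{\mathcal Q}}\ell(\Lambda;x).$$
All expectations below are estimated on the second half.

*Noise coordinates.* Let $(\lambda_j,v_j)$ be the eigenpairs of the uncentered second moment of $\tilde\Lambda(X)$, viewed as a vector in $\hat{\mathcal Q}$. For the $q$ eigenvalues that are at least $1/\eta$, put
$$t_j(x)=\lambda_j^{-1/2}\langle v_j,\tilde\Lambda(x)\rangle.$$

*Dimension reduction.* Let $\rho=\Lambda_rX-Hr$. Although $\rho$ is unobserved, Stein's identity $E[\rho P(X)]=E[\nabla P(X)]$ makes such expectations estimable. The derivative of $t(x)$ is obtained by implicit differentiation.

Let $\xi=t(X)\otimes X$, and let $\Psi$ list the monomials in $(t(X),X)$ of degree at most seven. Compute
$$\tilde W=(\tilde B_1,\dots,\tilde B_q)=E[\rho\xi^T]\,E[\xi\xi^T]^{-1},$$
$$G=E[(\rho-\tilde W\xi)\Psi^T]\,\Omega^{-1/2},\qquad \Omega=E[\Psi\Psi^T]+I.$$
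Let $M$ hold the left singular vectors of $G$ with singular values above $\eta^{1/4}$, and put $\Pi=I-MM^T$. Apply Section 3.1, with $\delta_0=\eta^{2/5}$ and $K^{C_4}$ in place of $K$, to
$$t=t(X),\qquad y=M^TX,\qquad z=\sum_jt_jM^T\tilde B_j^T\Pi X.$$
From its output $(\hat H,\hat B_j,\hat T)$, let $\hat\Lambda_k$ be the symmetric part of
$$\sum_j\hat T_{jk}\big(M\hat B_jM^T+\Pi\tilde B_j+\tilde B_j^T\Pi-\Pi\tilde B_j\Pi\big).$$
Set $\hat\Sigma_k=\hat\Lambda_k^{-1}$ and $\hat\mu_k=\hat\Sigma_kM\hat h_k$.

### 3.3 Noise Coordinates for Proportional Covariances

Now $\Sigma_r=sA$, where $s=|r|/\sum_kr_k\sigma_k^{-2}$. The distribution of $X$ is invariant under rotations of the directions that carry no signal, and we search for this symmetry.

Let $\hat B$ minimize $\sum_P\{\hat E[(BX)^T\nabla P(X)]\}^2$ subject to $\|B\|_F=1$. Here $\hat E$ is the sample average and the sum runs over monomials of degree at most 12. This is an eigenvector problem. Let $\hat v$ be the longest row of $\hat B$, normalized to unit length.

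Suppose $v$ is a unit vector with $v^TAH=0$, and scale $(s,A)$ so that $v^TAv=1$. Put $w=v^TX$. Then $Av=E[Xw]/E[w^2]$. Given $r$, the variable $w$ is $N(0,s)$ and independent of $X'=X-Avw$. Hence
$$E[s^jP(X')w^{2i}]=\frac{(2i-1)!!}{(2i+2j-1)!!}\,E[P(X')w^{2i+2j}], \tag{3.3}$$
and the corresponding expectations with odd powers of $w$ vanish.

Use (3.3), with $\hat v$ and sample moments, to estimate the moments of $(t,y)=(1/s,X)$ under the distribution reweighted by $s^{16}/E[s^{16}]$. Apply Section 3.1 with $z=0$, $\delta_0=n^{-1/4}$, and $(pK)^{C_4}$ in place of $K$. Set $\hat\Sigma_k=(\hat T_{1k}\hat B_1)^{-1}$ and $\hat\mu_k=\hat\Sigma_k\hat h_k$.

## 4. THEORETICAL PROPERTIES

### 4.1 Recovery of Clusters and Links

We use three conditions.

**(C1)** The eigenvalues of every $\Sigma_k$ and the $m$ singular values of $H$ lie in $[1/K,K]$.

**(C2)** Every polynomial $Q(r)=\sum_kb_kr_k+\sum_{j<k}c_{jk}r_jr_k$ satisfies $E[Q(r)^2]\ge K^{-1}\max_kb_k^2$.

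**(C3)** Every $B\in\mathcal Q=\operatorname{span}(\Lambda_1,\dots,\Lambda_m)$ satisfies $\|B\|\le\eta\|B\|_F$.

*Remark 4.1.* Condition (C2) says that main effects are not aliased with one another or with two-way interactions. It implies $E[rr^T]\succeq K^{-2}I$. Since $b_k=Q(e_k)$, it holds if $P(r=e_k)\ge1/K$ for every $k$, whatever the other mixing proportions are.

It can also hold when pure units are exponentially rare. Take a law on $\{0,1\}^m$ whose single-site conditional probabilities lie in $[a,1-a]$. Each first difference and each mixed second difference of $Q$ then has $L^2$ norm at most $2\|Q\|_{L^2}/a$. Thus $|b_k|\le2m\|Q\|_{L^2}/a$. Conditioning on $r\ne0$ only increases $\|Q\|_{L^2}$, so (C2) holds for $K\ge4m^2/a^2$.

*Remark 4.2.* Condition (C3) says that nonzero matrices in $\mathcal Q$ have stable rank at least $\eta^{-2}$. It does not require the covariances to be far apart, or even distinct.

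For example, let $G_k$ be independent matrices from the Gaussian orthogonal ensemble with $E\|G_k\|_F^2=p$. As $p/m\to\infty$, with probability tending to one, every $\|G_k\|\le3$. Moreover, after any fixed subspace of dimension at most $m$ is projected out, $\|\sum c_kG_k\|_F\ge\sqrt p\|c\|/2$ for all $c$. This gives two examples.

- If $\Lambda_k=\Lambda_k^0+\varrho G_k$ with arbitrary $\Lambda_k^0$, and (C1) holds, then $\eta=2K\varrho^{-1}\sqrt{m/p}$ works.
- If $\Lambda_k=\lambda_k\Lambda^0+\varrho_kG_k$ and $\Lambda^0$ has eigenvalues in $[1/K,K]$, then $\eta=13K^2\sqrt{m/p}$ works, however small the $\varrho_k$ are.

All errors below are measured after a common relabeling of the clusters.

**Proposition 4.1.** In model (3.1), suppose that (C2) holds, that $d,q,\|B_j\|,\|T\|\le K$, that $E[tt^T]\succeq I/K$, and that the $m$ singular values of $H$ lie in $[1/K,K]$. Suppose all moments of $(t,z,y)$ are finite. Suppose those of order at most 16 are bounded by $K$ and are supplied with error at most $\delta\le\delta_0\le K^{-C}$.

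Then Section 3.1 runs in time polynomial in $K$ and $1/\delta_0$. With probability at least $1-\delta_0^{1/11}$, it returns $\hat m=m$ and estimates $H$, the $B_j$, $T$, and $E[rr^T]$ to within $K^C(\delta+\delta_0^2)$.

**Theorem 1.** In model (2.1), suppose that (C1)–(C3) hold with $\eta\le K^{-C}$, and let $n\ge p^C$. Then Section 3.2 runs in time polynomial in $n$. With probability at least $1-\eta^{1/40}$, it returns $\hat m=m$ and
$$\max_{j,k}\big\{\|\hat\mu_k-\mu_k\|,\ \|\hat\Sigma_k-\Sigma_k\|,\ |\hat\pi_{jk}-\pi_{jk}|\big\}\le\eta^{1/3}.$$

**Theorem 2.** In model (2.1), suppose that (C1) and (C2) hold, that $\Sigma_k=\sigma_k^2A$ for unknown $\sigma_k^2$ and $A$, and that $p\ge m+2$. Let $0<\zeta<1$ and $n\ge(pK/\zeta)^C$. Then Section 3.3 runs in time polynomial in $n$. With probability at least $1-\zeta$, it returns $\hat m=m$ and
$$\max_k\big\{\|\hat\mu_k-\mu_k\|,\ \|\hat\Sigma_k-\Sigma_k\|\big\}\le\frac{(pK)^C}{\sqrt{n\zeta}}.$$
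If every positive $\pi_{jk}$ is at least $1/K$, then on the same event $\hat\pi_{jk}>K^{-33}/2$ exactly when $\pi_{jk}>0$.

*Remark 4.3.* Neither theorem depends on the order of the links. Both allow the means to be much closer together than the noise level. If the covariances are known to be equal, Theorem 2 needs only $p\ge m$, because two independent normal coordinates can be appended to the data.

### 4.2 A Lower Bound

For proportional covariances, the $\mu_k$ are linearly independent exactly when the $h_k$ are. For general covariances the two conditions have very different consequences.

**Theorem 3.** For all integers $N\ge2$ and $R\ge1$, there are two mixtures (2.1) in dimension $p=R(2N+3)$, of orders $2N$ and $2N+1$, with the following properties.

1. Only pairwise links occur, and every component present has weight at least $1/(6N)$. All primary clusters are present.
2. The covariance eigenvalues lie in $[1/2,4]$, and (C3) holds with $\eta=R^{-1/2}$.
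3. The singular values of $(\mu_1,\dots,\mu_m)$ lie in $[1/7,9N]$.
4. The total variation distance between the two mixtures is at most $2^{-N-1}$.

Hence any estimator of the order that is correct with probability $3/4$ under both requires $n\ge2^N$.

## 5. DISCUSSION

Under the stated conditions, the cost of enumerating the epistatic clusters can be avoided without a parametric model for their proportions. We know of no earlier polynomial-time guarantee for exponentially many unseparated overlapping clusters with unequal covariances. Methods for unstructured mixtures do not supply one. For example, Ge, Huang, and Kakade (2015) need the dimension to exceed the square of the number of components.

Several ingredients come from earlier work. The pilot is exponential-family principal component analysis (Collins, Dasgupta, and Schapire 2001), analyzed as in Negahban and Wainwright (2011). The dimension reduction draws on score matching (Hyvärinen 2005) and non-Gaussian component analysis (Blanchard et al. 2006). Step 3 uses the certificate behind theta bodies (Gouveia, Parrilo, and Thomas 2010), and random linear objectives as in Kueng and Tropp (2019).

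Hsu and Kakade (2013) read unequal spherical variances from a direction orthogonal to the means. Liu and Moitra (2021) isolate mixture components by differential operators. Theorem 3 embeds a moment-matching construction of the kind used by Moitra and Valiant (2010).

The results have limitations. The exponents are large, and we make no claim of practical efficiency. Theorem 1 requires $p\ge\eta^{-2}$, a large power of $K$, and its error bound does not vanish as $n$ grows with $p$ fixed. We estimate pairwise links, not all $2^m-1$ proportions. We do not know whether (C3) can be removed while keeping (C1) and (C2).

## APPENDIX A: PROOF OF PROPOSITION 4.1

In the Appendices, $O(x)$ denotes a quantity of norm at most $K^Cx$, and "bounded below" means at least $K^{-C}$.

Write $h=Hr$. For $P$ and $G$ polynomial in $y$, integration by parts given $(r,z)$ yields
$$E[G\,DP]=E\big[P\,\{\nabla+h-\Lambda(t)y\}G\big]. \tag{A.1}$$
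Thus $S=D+W\xi$ has adjoint $h+\nabla$. Let $u_k^T$ be the rows of $(H,H_\perp)^{-1}$, and put $r_k=0$ for $k>m$. Then $S_k=u_k^TS$ has adjoint $r_k+\partial_{u_k}$.

*Step 1.* The operator $L_0=K^2\sum_{k\le d}(S_k^2-S_k)$ satisfies $E[L_0P]=0$ for every $P$, because $r_k^2=r_k$. It has the prescribed form, with
$$U=K^2\sum_ku_ku_k^T\succeq I,\qquad V=UW,\qquad J=W^TUW.$$
Its objective value is $O(\delta_0)$. Hence the solution $L$ has coefficients $O(1)$, and $E[LP]=O(\delta_0)$ for every monomial of degree at most 12.

By (A.1), $E[LP]=E[GP]$, where $G$ has degree at most two in $y$. Its quadratic part is $\xi^TR\xi$, with
$$R=W^TUW-W^TV-V^TW+J\succeq(W-U^{-1}V)^TU(W-U^{-1}V).$$
The inequality uses $J\succeq V^TU^{-1}V$.

Take $P=\nu(S_k)^21$, which has degree at most 12 and coefficients $O(1)$. The operator $\nu(r_k+\partial)$ is $\partial$ plus higher derivatives. Therefore
$$E[LP]=E[\partial_{u_k}^2G]\ge2E\|(W-U^{-1}V)(t\otimes u_k)\|^2.$$
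Since $E[tt^T]\succeq I/K$ and the $u_k$ form a well-conditioned basis, $\hat B_j-B_j=O(\delta_0^{1/2})$.

Now suppose generally that $\hat B_j-B_j=O(\epsilon)$ with $\epsilon\le1$, and put $\Delta=\sum_jt_j(\hat B_j-B_j)$. The adjoint of $\hat S$ is $h+\Delta y+\nabla$, and
$$e^{\alpha^T(h+\Delta y+\nabla)}1=e^{\alpha^T(h+\Delta y)+\alpha^T\Delta\alpha/2}.$$
Comparing coefficients in $\alpha$ gives, for $P$ with coefficients $O(1)$,
$$\mathcal E[P]=E\Big[P+(\nabla_hP)^T\Delta y+\tfrac12\operatorname{tr}(\Delta\nabla_h^2P)\Big]+O(\epsilon^2+\delta). \tag{A.2}$$
In particular, $\mathcal E[P]=E[P]+O(\delta_0^{1/2})$ after Step 1.

*Step 2.* The matrix $HE[rr^T]H^T$ has rank $m$ and nonzero eigenvalues at least $K^{-4}$. By Weyl's inequality, $\hat m=m$ and $(I-MM^T)HE[rr^T]H^T=O(\delta_0^{1/2})$. Hence $(I-MM^T)H=O(\delta_0^{1/2})$.

*Step 3.* Let $v_k\in\operatorname{range}(M)$ solve $H^Tv_k=e_k$. Then $v_k=O(1)$ and
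$$a_k=\mathcal E[v_k^Th]=E[r_k]+O(\delta_0^{1/2})\in[1/(2K),2].$$
The vectors $b_k=v_k/a_k$ form a well-conditioned basis of $\operatorname{range}(M)$. They belong to $\mathcal K$, with $U=v_kv_k^T/a_k$.

Conversely, let $b=\sum_k\beta_kb_k\in\mathcal K$. Then $\sum_k\beta_k=1$, and $Q=h^TUh-b^Th$ satisfies $E[Q^2]=O(\delta_0^{1/2})$. As a multilinear polynomial in $r$, $Q$ has coefficient $h_k^TUh_k-\beta_k/a_k$ on $r_k$. By (C2) and $U\succeq0$, we get $\beta_k\ge-O(\delta_0^{1/4})$. Thus $\mathcal K$ contains the simplex with vertices $b_k$ and lies within $O(\delta_0^{1/4})$ of it.

Put $\epsilon_1=\delta_0^{1/10}$. Suppose the points found so far are within $\epsilon_1$ of distinct vertices $b_i$, $i\in I$. Then $|c^Tb_i|\le\epsilon_1$ for $i\in I$.

For distinct $k,l\notin I$, the distances of $b_k$ and $b_k\pm b_l$ from the span of the found points are bounded below. A coordinate of a uniform unit vector in at most $m$ dimensions lies in $[-x,x]$ with probability at most $x\sqrt m$. So, except with probability $O(\epsilon_1)$, all of these vectors have inner product with $c$ exceeding $2\epsilon_1$ in absolute value.

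One new vertex then maximizes $|c^Tb_k|$ with margin $\epsilon_1$. Every maximizer over $\mathcal K$ is within $O(\delta_0^{1/4}/\epsilon_1)\le\epsilon_1$ of that vertex. By induction all vertices are found, except with probability $O(\epsilon_1)\le\delta_0^{1/11}$.

Finally, $\mathcal E[(b_k^Th)^2]=1/a_k+O(\delta_0^{1/2})$, so the rescaled points estimate the $v_k$. The matrix with rows $v_k^T$ has pseudoinverse $MM^TH$. Hence $\hat H=H+O(\epsilon_1)$.

*Step 4.* Suppose $\hat H$ and the $\hat B_j$ have error $O(\epsilon)$. Then $\hat u_k^Th=r_k+O(\epsilon)$ for all $k\le d$. The polynomial $P$ on the right of (3.2) satisfies
$$P=O(\epsilon^2),\qquad \nabla_hP=O(\epsilon),\qquad \nabla_h^2P=t_i(\hat u_j\hat u_k^T+\hat u_k\hat u_j^T)+O(\epsilon).$$
By (A.2), the solution of (3.2) is $\Delta_l=\hat B_l-B_l+O(\epsilon^2+\delta)$. After the update, $\mathcal E[P]=E[P]+O(\epsilon^2+\delta)$ for every polynomial $P$ used.

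The function $x-\nu(x)$ fixes 0 and 1 and has zero derivative there, so $\psi=r+O(\epsilon^2)$. Since $h=Hr$ and $|r|t=Tr$, the new $\hat\pi$, $\hat H$, and $\hat T$ have error $O(\epsilon^2+\delta)$. Five rounds starting from $\epsilon=\delta_0^{1/10}$ give the stated bound.

Every program has polynomial size and a solution of norm $O(1)$. The constraints can be met strictly with inverse-polynomial slack, so the running time is polynomial. □

## APPENDIX B: PROOF OF THEOREM 1

Put $\varepsilon=\eta^{1/2}$. Here $O(\cdot)$ hides no dependence on $p$. For a random quantity it refers to each fixed $L^j$ norm.

Condition (C3) forces $\eta\ge p^{-1/2}$, so $K\le p$. Let $\vartheta=r/|r|$, for which $E[\vartheta\vartheta^T]\succeq K^{-4}I$. By (C1), given $r$,
$$v^TX=O(1),\qquad \langle B,XX^T-\Sigma_r\rangle=O(1) \tag{B.1}$$
for fixed $v$ and symmetric $B$ with $\|v\|=\|B\|_F=1$.

*The pilot.* We have $K^{-2}\le\varphi''\le K^2$, and the trace of a convex function of a symmetric matrix is convex. Hence $\ell$ is $K^{-2}$-strongly convex, with $K^2$-Lipschitz gradient, in Frobenius norm. Its gradient at $\Lambda_r$ is $xx^T-\Sigma_r$.

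Let $\Theta$ have rows $\Lambda_{r_i}$ and let $Z$ have rows $x_ix_i^T-\Sigma_{r_i}$. By (B.1), $E[Z^TZ/n]=O(1)$, and each entry of $Z^TZ/n$ has variance $O(1/n)$. Chebyshev's inequality gives, with probability at least $1-1/(2p)$,
$$\|Z\|\le\lambda:=K^{C_3}\sqrt n,\qquad \sum_i\vartheta_i\vartheta_i^T\succeq\frac{n}{8K^4}I.$$
For $\Delta=\hat\Theta-\Theta$, optimality and strong convexity imply
$$\frac{\|\Delta\|_F^2}{2K^2}\le\lambda\big(\|\Delta\|_*+\|\Theta\|_*-\|\Theta+\Delta\|_*\big)\le2\lambda\sqrt{2m}\,\|\Delta\|_F.$$
For the last inequality, write $\Delta=\Delta'+\Delta''$, where $\Delta''$ is the projection of $\Delta$ off both the row and column spaces of $\Theta$. Then $\|\Theta+\Delta''\|_*=\|\Theta\|_*+\|\Delta''\|_*$, and $\Delta'$ has rank at most $2m$.

Thus $\|\Delta\|_F=O(\sqrt n)$. Let $\mathcal P$ project onto $\hat{\mathcal Q}$. The Eckart–Young theorem gives $\|\Theta(I-\mathcal P)\|_F\le2\|\Delta\|_F$. Since $\Lambda_r=\sum_k\vartheta_k\Lambda_k$, it follows that $\|(I-\mathcal P)\Lambda_k\|_F=O(1)$ for every $k$.

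For a new observation, strong convexity gives
$$\|\tilde\Lambda(X)-\mathcal P\Lambda_r\|_F\le K^2\|\mathcal P(XX^T-\Sigma_r)\|_F+K^4\|(I-\mathcal P)\Lambda_r\|_F.$$
Since $\dim\hat{\mathcal Q}\le K$, (B.1) yields
$$\|\tilde\Lambda(X)-\Lambda_r\|_F=O(1). \tag{B.2}$$

The pilot is a $K^2$-Lipschitz function of $xx^T$, which justifies Stein's identity. The second half of the sample enters only through averages of bounded-degree monomials in $X$, $\tilde\Lambda(X)$, and its Jacobian. With probability at least $1-1/(2p)$, all are within $p^{-C'}$ of their expectations, for any prescribed constant $C'$. The matrices inverted below have eigenvalues bounded below. These sampling errors can therefore be absorbed into $O(\varepsilon)$.

*The noise coordinates.* Define $t_j^*=\lambda_j^{-1/2}\langle v_j,\Lambda_r\rangle$, so that $t^*=T\vartheta$ for a matrix $T$. By (B.2),
$$t-t^*=O(\varepsilon),\qquad E[t^*t^{*T}]=I+O(\varepsilon).$$
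The lower bound on $E[\vartheta\vartheta^T]$ then gives $T=O(1)$.

Let $\Lambda(t^*)=\sum_jt_j^*B_j$ be the least-squares regression of $\Lambda_r$ on $t^*$. Its coefficients are bounded combinations of the matrices $E[t_l^*\Lambda_r]$, so $B_j\in\mathcal Q$ and $B_j=O(1)$. The residual $R_r$ lies in $\mathcal Q$ and is linear in $\vartheta$.

Compare this regression with the predictor $\sum_{j\le q}\langle v_j,\Lambda_r\rangle v_j$. The discarded eigenvalues are below $\varepsilon^{-2}$, so (B.2) gives $E\|R_r\|_F^2=O(\varepsilon^{-2})$. By linearity in $\vartheta$, $\|R_r\|_F=O(\varepsilon^{-1})$ for every nonzero $r\in\{0,1\}^m$. Condition (C3) now gives, in operator norm,
$$\Lambda_r=\Lambda(t^*)+O(\varepsilon). \tag{B.3}$$

*Dimension reduction.* Let $\xi^*=t^*\otimes X$. For every unit $\beta$, $\beta^T(\xi-\xi^*)=O(\varepsilon)$. Also
$$E[\xi^*\xi^{*T}]\succeq E[t^*t^{*T}\otimes\Sigma_r]\succeq I/(2K).$$
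Hence $E[\xi\xi^T]$ and its inverse are $O(1)$.

Put $W=(B_1,\dots,B_q)$ and $F=E[r\xi^T]E[\xi\xi^T]^{-1}=O(1)$. By (B.3), $v^T\rho=v^T(W\xi-Hr)+O(\varepsilon)$ for every unit $v$. Unit combinations of the entries of $\Omega^{-1/2}\Psi$ have $L^2$ norm at most one. The Cauchy–Schwarz inequality therefore gives, in operator norm,
$$\tilde W=W-HF+O(\varepsilon),\qquad G=-HG_0+O(\varepsilon), \tag{B.4}$$
where $G_0=E[(r-F\xi)\Psi^T]\Omega^{-1/2}$.

We show that the $m$ singular values of $G_0$ are bounded below. Fix a unit $c\in\mathbb R^m$, and put
$$\omega=\|G_0^Tc\|,\qquad \beta=(\beta_1^T,\dots,\beta_q^T)^T=F^Tc,\qquad f=c^Tr-\beta^T\xi.$$
If $P=\gamma^T\Psi$ has both $\|\gamma\|$ and $\|P\|_{L^2}$ of order $O(1)$, then $E[fP]=O(\omega)$.

Take $u=O(1)$ with $u^THr\in\{0,1\}$ for all $r$. Write $a=u^T\Lambda(t)X$ and $b=u^T\Lambda(t)u$, and choose
$$P=t_j\{2(a^3-3ab)-3(a^2-b)+a\}.$$
This polynomial meets both norm bounds, because it is a sum of $O(1)$ terms, each involving at most three linear forms in $X$ of norm $O(1)$.

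Replacing $t$ by $t^*$ and $\Lambda(t^*)$ by $\Lambda_r$ changes $E[fP]$ by $O(\varepsilon)$. The expression in braces becomes $\nu(u^T\Lambda_rX-\partial_u)1$. Integrating by parts as in (A.1), we obtain
$$E[fP]=-\sum_lE[t_j^*t_l^*]\,\beta_l^Tu+O(\varepsilon).$$
Thus $\beta_j^Tu=O(\omega+\varepsilon)$ for each $j$.

This applies to the columns $u_k$ of $H(H^TH)^{-1}$ and to every unit vector orthogonal to $\operatorname{range}(H)$. Therefore $\beta=O(\omega+\varepsilon)$. Taking $P=u_k^T\Lambda(t)X$ now gives $E[(c^Tr)r_k]=O(\omega+\varepsilon)$ for each $k$. Since $E[rr^T]\succeq K^{-2}I$, we conclude that $\omega$ is bounded below.

By (B.4), $G$ has $m$ singular values bounded below, and the rest are $O(\varepsilon)$. Hence $M$ has $m$ columns and
$$\Pi H=O(\varepsilon),\qquad \Pi\tilde B_j=\Pi B_j+O(\varepsilon). \tag{B.5}$$

*Reduction to model (3.1).* Let $z^*=M^T\Lambda_r\Pi X$. By (B.3) and (B.5), $z=z^*+O(\varepsilon)$.

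Given $(r,\Pi X)$, the vector $y$ is normal with precision $M^T\Lambda_rM$ and canonical mean $M^THr-z^*$. Define $y^*$ with the same canonical mean and standardized residual, but with precision $M^T\Lambda(t^*)M$. Then $y=y^*+O(\varepsilon)$.

The vector $(r,t^*,z^*,y^*)$ follows (3.1) exactly, with $d=m$ and parameters $M^TH$, $M^TB_jM$, and $T$. Its moments are supplied with error $O(\varepsilon)\le\eta^{2/5}$. Proposition 4.1 estimates these parameters and $E[rr^T]$ to within $O(\varepsilon)$.

Finally,
$$B_j=M(M^TB_jM)M^T+\Pi B_j+B_j\Pi-\Pi B_j\Pi.$$
Together with (B.5), and (B.3) at $r=e_k$, this gives $\hat\Lambda_k=\Lambda_k+O(\varepsilon)$ and $M\hat h_k=h_k+O(\varepsilon)$. All the stated errors are therefore $O(\eta^{1/2})\le\eta^{1/3}$. The failure probability is at most $1/p+\eta^{2/55}\le\eta^{1/40}$. □

## APPENDIX C: PROOFS OF THEOREMS 2 AND 3

*Proof of Theorem 2.* Here $O(\cdot)$ hides powers of $pK$. Let $\delta$ be the largest error in a sample moment of order at most 48. By Chebyshev's inequality, $\delta=O((n\zeta)^{-1/2})$ with probability at least $1-\zeta/2$.

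We first show that $\hat v^TAH=O(\delta)$. Take $A=\Sigma_1$ and $\Gamma=(H^TAH)^{-1}$. Choose a $p\times(p-m)$ matrix $V$ with $V^TAH=0$ and $V^TAV=I$. The change of variables $X\mapsto(\Gamma H^TX,V^TX)$ and its inverse are $O(1)$. Given $r$, its two blocks are independent, with laws $N(sr,s\Gamma)$ and $N(0,sI)$.

Since $p-m\ge2$, the second block has a nonzero rotation generator. It satisfies $E[(BX)^T\nabla P]=0$ for all $P$. By minimality, $E[(\hat BX)^T\nabla P]=O(\delta)$ for monomials of degree at most 12.

Write $B_{ij}$ for the blocks of $\hat B$ in the new coordinates. Fix a unit $e\in\mathbb R^{p-m}$, and take $P$ to be the exponential of the linear form $(\alpha,xe)$, where $x$ is a scalar. With $\tau=(\alpha^T\Gamma\alpha+x^2)/2$, the expectation equals $xF_1+F_2$, where
$$F_1(\alpha,\tau)=E\big[s\exp\{s(\alpha^Tr+\tau)\}\,(e^TB_{21}r+\alpha^Tc)\big],$$
$$F_2(\alpha,\tau)=E\big[s\exp\{s(\alpha^Tr+\tau)\}\,(\alpha^TB_{11}r+\alpha^TJ\alpha+2\beta\tau)\big].$$
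Here $c=B_{12}e+\Gamma B_{21}^Te$, $\beta=e^TB_{22}e$, and $J$ is the symmetric part of $(B_{11}-\beta I)\Gamma$.

The Taylor coefficients in $(\alpha,x)$ through order 12 are $O(\delta)$. Separate odd and even powers of $x$, and substitute $x^2=2\tau-\alpha^T\Gamma\alpha$. The coefficients in $(\alpha,\tau)$ are then $O(\delta)$ through order five for $F_1$ and order six for $F_2$.

Write $\partial_k=\partial/\partial\alpha_k$ and $\mathcal N_k=\partial_k(\partial_k-\partial_\tau)(2\partial_k-\partial_\tau)$. Because $r_k\in\{0,1\}$, moving $\mathcal N_k$ past the exponential turns it into $s^2(\partial_k-r_k\partial_\tau)$ plus higher derivatives. Evaluating at the origin gives
$$\mathcal N_kF_1=E[s^3]c_k,\qquad \nabla_\alpha F_1=E[s^2rr^T]B_{21}^Te+E[s]c.$$
Hence $c=O(\delta)$ and, as $e$ was arbitrary, $B_{21}=O(\delta)$. Similarly,
$$\partial_\tau F_2=2\beta E[s],\qquad \mathcal N_j\mathcal N_kF_2=2E[s^5]J_{jk},$$
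so $\beta$ and $J$ are $O(\delta)$. Then
$$\partial_j\mathcal N_kF_2=E[s^4r_j(B_{11}r)_k]+O(\delta),$$
which gives $B_{11}=O(\delta)$.

In the original coordinates this says $\hat BAH=O(\delta)$. The longest row of $\hat B$ has norm at least $p^{-1/2}$. Thus $\hat v$ is within $O(\delta)$ of a unit vector $v$ with $v^TAH=0$.

Rescale so that $v^TAv=1$, which makes $s\in[1/K,K]$. By (3.3), all $E[s^jP(X)]$ with $j\le16$ and $P$ a monomial of degree at most 16 are estimated to within $O(\delta)$. So are the required moments of $(1/s,X)$ under the reweighted distribution.

Reweighting leaves the law of $X$ given $r$ unchanged. It multiplies each probability of $r$ by at least $K^{-32}$, so (C2) persists with $K^{33}$ in place of $K$. Model (3.1) holds with $B_1=A^{-1}$ and $T_{1k}=\sigma_k^{-2}$.

Proposition 4.1 now gives errors $O(\delta+n^{-1/2})$, except with probability $n^{-1/44}\le\zeta/2$. A link of probability at least $1/K$ has reweighted probability at least $K^{-33}$, while an absent link still has probability zero. This proves the last assertion. □

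*Proof of Theorem 3.* First let $R=1$. Put $j_*=\lfloor N/2\rfloor$ and $c_j=4+j/\sqrt N$ for $0\le j\le N$. Choose orthonormal vectors $e$ and $a_j,b_j$ for $j\ne j_*$. For each $j\ne j_*$, define two primary clusters by
$$\Lambda_j^\pm=I\pm\tfrac12(ea_j^T+a_je^T+a_jb_j^T+b_ja_j^T),\qquad \mu_j^\pm=\tfrac{c_j}4(3e\mp2a_j+b_j).$$
The eigenvalues of $\Lambda_j^\pm$ are $1$ and $1\pm2^{-1/2}$. Direct multiplication gives $\Lambda_j^\pm\mu_j^\pm=c_je/2$. By (2.1), the epistatic cluster of this pair is $\phi_j=N(c_je,I)$. The larger model has one further primary cluster, $\phi_{j_*}=N(c_{j_*}e,I)$.

Let $f_c$ be the uniform mixture of the $2N$ common primary clusters and the $N$ epistatic clusters. Define
$$f_{\rm even}=\tfrac12f_c+2^{-N}\sum_{j\ \rm even}\binom Nj\phi_j,$$
and define $f_{\rm odd}$ likewise. Exactly one of them contains $\phi_{j_*}$, with weight at least $1/(N+1)$. This proves property 1.

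Let $\phi$ be the standard normal density on the line. An $N$th difference of $\phi$ with step $N^{-1/2}$ has $L^1$ norm at most
$$N^{-N/2}\|\phi^{(N)}\|_{L^1}\le N^{-N/2}\sqrt{N!}\le1.$$
Hence $\|f_{\rm even}-f_{\rm odd}\|_{L^1}\le2^{-N}$, which is property 4.

For property 3, let $x=\sum_{j\ne j_*}(\alpha_j^+\mu_j^++\alpha_j^-\mu_j^-)+\alpha_*c_{j_*}e$. The coordinates along $a_j$ and $b_j$ give
$$\sum_j\{(\alpha_j^+)^2+(\alpha_j^-)^2\}\le\|x\|^2/2.$$
Also $c_{j_*}\alpha_*=(e-3\sum_jb_j)^Tx$, so $|\alpha_*|\le6\|x\|$. The smallest singular value is therefore at least $1/7$. There are at most $3N$ means, each of norm at most $5\sqrt N$, so the largest is at most $9N$.

For general $R$, replace each precision matrix by a block-diagonal matrix of $R$ copies, and pad the means with zeros. This gives (C3) with $\eta=R^{-1/2}$ and preserves the other properties.

The two laws of the sample differ by at most $n2^{-N-1}$ in total variation. Success probability $3/4$ under both requires this to be at least $1/2$. □
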